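\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{mathtools,amssymb}
\usepackage{pifont,enumerate}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

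\begin{document}

\title[Closed forms for generalized matrix nearness]{Which generalized matrix nearness problems have closed-form solutions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all linear block structures on $X$ for which $\norm{A-BXC}$ can be minimized in closed form by decomposing $B$ and $C$. Up to changes of basis, they are the block triangular matrices whose diagonal blocks are free, split in two, complex, or equal in pairs. For these we give a cubic-time solution in which each coefficient couples $B$ to at most one parameter of $C$. For every other structure with $k\times k$ blocks, we prove that any formula has a coefficient coupling $B$ to $\Omega(k^2)$ parameters of $C$, and that an arithmetic algorithm for the problem would solve general multiterm matrix equations, to any accuracy, at comparable cost. The classification extends to constraints involving transposes, and the lower bound to ordinary Toeplitz, Hankel, and circulant matrices.
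\end{abstract}

\maketitle

\section{Introduction}

In \cite{LL}, Li and Lim extended the rank constrained approximation of Friedland and Torokhti \cite{FT} to a range of other constraints on the minimizer of $\norm{A-BXC}$, where $\norm{\,\cdot\,}$ is the Frobenius norm. Some linear constraints, namely $FXG=H$ and $X=\pm X^\tp$, received closed-form solutions. Others, namely Toeplitz, Hankel, and circulant structure, were left to an iterative algorithm. Four more closed forms were found in \cite{WLL}; see also the survey \cite{NP}. We ask where the line between the two kinds of linear constraints really lies.

A \emph{structure} is a subspace $\cS\subseteq\R^{a\times b}$ of dimension $d\ge1$. Replacing its entries by $k\times k$ blocks gives $\cS_k\coloneqq\cS\otimes\R^{k\times k}$ and the problem
\begin{equation}\label{eq:main}
\min_{X\in\cS_k}\;\norm{A-BXC}
\end{equation}
with $A\in\R^{m\times n}$, $B\in\R^{m\times ak}$, $C\in\R^{bk\times n}$. This covers any fixed system of linear relations among the blocks of $X$, for instance
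\begin{dingautolist}{192}
\item\label{it:zero} zero patterns: $X$ is block triangular, block diagonal, or block banded;
\item\label{it:rep} repeated blocks: $X$ is block Toeplitz, block Hankel, or block circulant;
\item\label{it:prod} several product constraints: $F_iXG_i=H_i$, in block form and after a translation;
\item\label{it:alg} algebraic constraints: $X$ is the real form of a complex or quaternion matrix.
\end{dingautolist}
Two structures $\cS$ and $F\cS G$ with $F,G$ invertible are \emph{equivalent}, since $F$ and $G$ can be absorbed into $B$ and $C$.

Cramer's rule solves every such problem, so we have to say what a closed form is. In the solutions via \textsc{svd} in \cite{LL}, the matrices $B$ and $C$ are decomposed separately, and the divisions that involve both use only one singular value of each. Accordingly, a \emph{coefficient of width $w$} is either a semialgebraic function of $C$ alone, or a function
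\[
\varphi\bigl(B,v(C)\bigr),\qquad v(C)\in\R^w,
\]
with $\varphi$ and $v$ semialgebraic. A \emph{formula of width $w$} expresses the entries of the minimizer as polynomials in the entries of $A$ and finitely many such coefficients, each with its own $\varphi$ and $v$. It need only be valid for $(B,C)$ in some nonempty open set.

This model is generous. It allows any number of decompositions of $B$ or of $C$, at any cost, followed by any number of additions and multiplications. It also allows divisions, roots, and linear systems, provided that each coefficient so produced sees $C$ through at most $w$ numbers. Back substitution in the manner of Bartels and Stewart \cite{BS} has bounded width. Cramer's rule has width $O(k^2)$. By a closed form we mean a formula whose width stays bounded as $k$ grows.

Call $\cS$ a \emph{paired staircase} if, for some partitions $a=a_1+\dots+a_t$ and $b=b_1+\dots+b_t$ with zero parts allowed, it consists of all block upper triangular matrices $(X_{ij})$, $X_{ij}\in\R^{a_i\times b_j}$, whose blocks above the diagonal are arbitrary and whose diagonal blocks each have one of four prescribed forms:
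\[
\text{\emph{free}},\qquad
\text{\emph{split}: }\begin{bmatrix}X'&0\\0&X''\end{bmatrix},\qquad
\text{\emph{complex}: }\begin{bmatrix}X'&-X''\\X''&X'\end{bmatrix},\qquad
\text{\emph{twin}: }X_{ii}=X_{jj}.
\]
A twin block is tied to exactly one other diagonal block and is otherwise arbitrary. Let
\[
\cR\coloneqq\{M\in\R^{b\times b}:\cS M\subseteq\cS\},
\]
a unital algebra. We prove that the following are equivalent:
\begin{enumerate}[\upshape (i)]
\item\label{c1} $\cS$ is equivalent to a paired staircase;
\item\label{c2} $2\dim(e\cR e)\ge(\rank e)^2$ for every idempotent $e\in\cR$;
\item\label{c3} \eqref{eq:main} has a formula of width one for every $k$;
\item\label{c4} \eqref{eq:main} has formulas of width $o(k^2)$ along some sequence $k\to\infty$.
\end{enumerate}
So there is nothing between a singular value decomposition and Cramer's rule. Section~\ref{sec:symm} extends the classification to relations involving transposes. Since width is not running time, we also show in Section~\ref{sec:red} that when these conditions fail, \eqref{eq:main} is as hard as a general multiterm linear matrix equation, for which no cubic-time direct method is known; see \cite{Sim}.

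The individual steps in our closed form are not new. Two-term problems were solved with the \textsc{gsvd} and the canonical correlation decomposition in \cite{Chu,LiaoLei,XWZ}, and \textsc{qr} factorization is used for staircase patterns in \cite{Mal}. The new assertion is that nothing else is solvable, and we know of no earlier result of this kind for \eqref{eq:main}. The closest precedent is the theorem of Bondarenko, Futorny, Klimchuk, Sergeichuk, and Yusenko \cite{BFKSY} that systems of subspaces indexed by a poset are unitarily tame exactly when the poset is a semichain. For zero patterns, the equivalence of \eqref{c1} and \eqref{c2} is in essence their quadratic form criterion. Width is modeled on Abelson's information transfer \cite{Abe}. The idea that a pencil is remembered by its determinant on matrix arguments appears in \cite{HKV}.

We assume throughout that $B$ has full column rank and $C$ has full row rank, so that the minimizer is unique. We write $E_{ij}$ for matrix units. Implied constants may depend on $\cS$ but not on $k$.

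\section{Closed-form solutions via QR and SVD}\label{sec:closed}

\subsection{Two-term approximation}

Let $B_1,B_2,C_1,C_2$ be invertible and consider the unconstrained problem
\begin{equation}\label{eq:two}
\min_X\;\norm{A_1-B_1XC_1}^2+\norm{A_2-B_2XC_2}^2.
\end{equation}
Take singular value decompositions $B_2B_1^{-1}=U\Sigma V^\tp$ and $C_1^{-1}C_2=U'\Sigma'V'^\tp$, and put $Z=V^\tp B_1XC_1U'$. The objective becomes $\norm{V^\tp A_1U'-Z}^2+\norm{U^\tp A_2V'-\Sigma Z\Sigma'}^2$, so
\begin{equation}\label{eq:z}
z_{ij}=\frac{(V^\tp A_1U')_{ij}+\sigma_i\sigma_j'\,(U^\tp A_2V')_{ij}}{1+\sigma_i^2\sigma_j'^2},\qquad X=B_1^{-1}VZU'^\tp C_1^{-1}.
\end{equation}

\subsection{Paired staircase approximation}

If $\cS$ is a paired staircase, so is $\cS_k$. Factor $B=U_BR_B$ and $C=R_CU_C^\tp$, where $R_B,R_C$ are invertible upper triangular and $U_B,U_C$ have orthonormal columns. With $U_B^\tp AU_C=(A_{ij})$ and $Y=R_BXR_C$,
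\[
\norm{A-BXC}^2=\sum_{i,j}\norm{A_{ij}-Y_{ij}}^2+\text{constant}.
\]
The map $X\mapsto Y$ is a bijection on block upper triangular matrices, and $Y_{ii}=B_iX_{ii}C_i$, where $B_i,C_i$ are the diagonal blocks of $R_B,R_C$. Hence $Y_{ij}=A_{ij}$ for $i<j$ and for free diagonal blocks. The remaining diagonal blocks give independent problems.

A twin pair gives \eqref{eq:two} directly. A split or complex block is constrained to be fixed by an involution $X_{ii}\mapsto JX_{ii}K$. Here $J$ and $K$ have the form $\diag(I,-I)$ in the split case, and $J=\begin{bsmallmatrix}0&-I\\I&0\end{bsmallmatrix}$, $K=\begin{bsmallmatrix}0&I\\-I&0\end{bsmallmatrix}$ in the complex case. The function
\[
\norm{A_{ii}-B_iX_{ii}C_i}^2+\norm{A_{ii}-B_iJX_{ii}KC_i}^2
\]
is strictly convex and invariant under the involution. Its unconstrained minimizer is therefore a fixed point, and so solves the constrained problem. Algorithm~\ref{algo} collects these steps.

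\begin{algorithm}[htb]
\caption{Generalized paired staircase approximation}\label{algo}
\begin{algorithmic}[1]
\Require $A$, $B$, $C$, and a paired staircase;
\State factor $B=U_BR_B$, $C=R_CU_C^\tp$, and partition $U_B^\tp AU_C=(A_{ij})$;
\State set $Y_{ij}=A_{ij}$ for $i\le j$ and $Y_{ij}=0$ for $i>j$;
\State for twins $i,j$, obtain $X_{ii}=X_{jj}$ from \eqref{eq:z} with data $(A_{ii},B_i,C_i)$, $(A_{jj},B_j,C_j)$;
\State for split or complex $i$, obtain $X_{ii}$ from \eqref{eq:z} with data $(A_{ii},B_i,C_i)$, $(A_{ii},B_iJ,KC_i)$;
\State reset $Y_{ii}=B_iX_{ii}C_i$ for the blocks in lines 3 and 4;
\Ensure $X=R_B^{-1}YR_C^{-1}$.
\end{algorithmic}
\end{algorithm}

The cost is cubic in the matrix size. The only coefficients that depend on both $B$ and $C$ are the reciprocals of the denominators in \eqref{eq:z}, and these have width one. Thus \eqref{c1} implies \eqref{c3}.

\section{Recognizing paired staircases}\label{sec:rec}

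We use the Wedderburn--Malcev theorem: $\cR=\cR_0\oplus\cJ$, where $\cJ$ is the radical and $\cR_0$ is a subalgebra that is a direct sum of matrix algebras over $\R$, $\C$, or the quaternions \cite{Pie}.

\begin{theorem}\label{thm:rec}
If $2\dim(e\cR e)\ge(\rank e)^2$ for every idempotent $e\in\cR$, then $\cS$ is equivalent to a paired staircase.
\end{theorem}

\begin{proof}
We first find the form of $\cR$. Take a composition series of the right $\cR$-module $\R^{1\times b}$ and split it over $\cR_0$. In an adapted basis, $\cR_0$ is block diagonal and acts irreducibly on each block, while $\cJ$ lies in the space $\cU$ of strictly block upper triangular matrices.

Index the simple summands of $\cR_0$ by $\nu$. Let $\delta_\nu$ be the dimension of the division algebra of the $\nu$th summand, $m_\nu\ge1$ the number of blocks on which it acts, and $e_\nu$ a primitive idempotent in it. Then $e_\nu$ has rank $\delta_\nu$ on each of these blocks and total rank $n_\nu=m_\nu\delta_\nu$. Let $c_{\mu\nu}$ be the codimension of $e_\mu\cJ e_\nu$ in $e_\mu\cU e_\nu$. For $e=\sum_{\nu\in\Lambda}e_\nu$ we have
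\[
\dim e\cR_0e=\sum_{\nu\in\Lambda}\delta_\nu,\qquad 2\dim e\cU e=(\rank e)^2-\sum_{\nu\in\Lambda}m_\nu\delta_\nu^2,
\]
and therefore
\begin{equation}\label{eq:tits}
0\le 2\dim e\cR e-(\rank e)^2=\sum_{\nu\in\Lambda}\delta_\nu(2-n_\nu)-2\sum_{\mu,\nu\in\Lambda}c_{\mu\nu}.
\end{equation}
Sets $\Lambda$ of size one give $n_\nu\le2$ and $c_{\nu\nu}=0$. So $\delta_\nu(2-n_\nu)$ is $1$ if $n_\nu=1$ and $0$ if $n_\nu=2$. Sets of size two show that $c_{\mu\nu}>0$ only if $n_\mu=n_\nu=1$. Sets of size three show that the pairs $\{\mu,\nu\}$ with $c_{\mu\nu}>0$ are disjoint.

If $c_{\mu\nu}=0$, then $\cJ$ contains $\cR_0e_\mu\cU e_\nu\cR_0$, which comprises all blocks of $\cU$ whose row has type $\mu$ and whose column has type $\nu$. If $c_{\mu\nu}>0$, there is just one such block and $e_\mu\cU e_\nu$ is one-dimensional, so this block vanishes in $\cJ$. Thus $\cJ$ is $\cU$ with the blocks $(i,j)$ deleted for certain disjoint pairs $i<j$. In each such pair $j=i+1$, since otherwise products of the blocks $(i,i+1)$ and $(i+1,j)$ would fill $(i,j)$. Merge each pair into one block. Now $\cR$ contains all strictly block upper triangular matrices, and $\cR_0$ is a direct sum of algebras of four kinds:
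\begin{enumerate}[\upshape (a)]
\item $\R^{s\times s}$ acting on one block;
\item $\R^{s\times s}\oplus\R^{s'\times s'}$ acting on one block;
\item $\C^{s\times s}$ acting on one block;
\item $\R^{s\times s}$ acting, in suitable bases, identically on two blocks.
\end{enumerate}

We turn to $\cS$. Let $W_j\subseteq\R^a$ be spanned by the columns in the first $j$ block columns of all members of $\cS$, with $W_0=0$. Right multiplication by strictly upper triangular matrix units moves any such column to any position in a later block. Hence $\cS$ contains every matrix whose $j$th block column has its columns in $W_{j-1}$ for all $j$. In a basis adapted to the flag $(W_j)$, the members of $\cS$ are block upper triangular with arbitrary blocks above the diagonal. Any rows left over form a last block row whose diagonal block has no columns. The diagonal parts form a right $\cR_0$-module, and the columns of the blocks $X_{jj}$ together span $\R^{a_j}=W_j/W_{j-1}$.

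This module splits according to the summands (a)--(d). A space of matrices that is closed under right multiplication by a full matrix algebra consists of all matrices with columns in a fixed subspace. Note also that if some rows of $X_{jj}$ are unconstrained, we may make them a new block row, placed just before the $j$th, whose diagonal block has no columns. We call this removing the rows.

In case (a), $X_{jj}$ is free. In case (b), $X_{jj}=[X'\;X'']$, where the columns of $X'$ and $X''$ range over subspaces $Z'$ and $Z''$ with $Z'+Z''=\R^{a_j}$. Removing the rows in $Z'\cap Z''$ leaves a split block.

In case (c), $X_{jj}=[X'\;X'']$, where the columns of $X'+\mathrm{i}X''$ range over a complex subspace $Z$ with $Z+\overline Z=\C^{a_j}$. Remove the rows in the real subspace whose complexification is $Z\cap\overline Z$. What remains satisfies $Z\cap\overline Z=0$, so the real and imaginary parts of a basis of $Z$ form a basis of the remaining rows. In this basis the block is complex.

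In case (d), the columns of $\begin{bsmallmatrix}X_{ii}\\X_{jj}\end{bsmallmatrix}$ range over a subspace $Z\subseteq\R^{a_i}\oplus\R^{a_j}$ that projects onto both summands. Remove the rows in $Z\cap\R^{a_i}$ and $Z\cap\R^{a_j}$. What remains of $Z$ is the graph of an isomorphism, so in suitable bases $X_{ii}=X_{jj}$.
\end{proof}

\section{Nonexistence of closed-form solutions}\label{sec:lower}

From now on $B$ and $C$ are square. This loses nothing, as a formula for rectangular matrices restricts to one for square matrices by fixing their orthonormal factors. Put $P=B^\tp B$ and $Q=CC^\tp$, and let $\Pi$ be the orthogonal projector onto $\cS_k$. The minimizer is the solution $X\in\cS_k$ of
\begin{equation}\label{eq:normal}
N(P,Q)X\coloneqq\Pi(PXQ)=\Pi(B^\tp AC^\tp).
\end{equation}
The polynomial $\Delta(P,Q)\coloneqq\det N(P,Q)$ is positive for positive definite $P$ and $Q$. We will show that a formula of small width allows few possibilities for the components of the hypersurface $\Delta(\,\cdot\,,Q)=0$, whereas these components reveal many parameters of $Q$.

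We use the basic dimension theory of semialgebraic sets \cite{BCR}. In particular, semialgebraic maps do not increase dimension, a semialgebraic function is analytic on a dense open set, and an open set is not a countable union of semialgebraic sets of lower dimension.

\subsection{Poles of a formula}

\begin{lemma}\label{lem:poles}
Suppose \eqref{eq:main} has a formula of width $w$. Then there are semialgebraic sets $\cG_H$ of dimension at most $w$, indexed by the rational symmetric $ak\times ak$ matrices $H$, with the following property. Let $Q$ be any positive definite matrix and $\lambda$ a real analytic function on a nonempty open set $\cO$ of symmetric matrices with
\[
\Delta\bigl(\lambda(H)I-H,\,Q\bigr)=0\qquad\text{for all }H\in\cO.
\]
Then $\nabla\lambda(H)\in\cG_H$ for some rational $H\in\cO$.
\end{lemma}

\begin{proof}
Take $B=UP^{1/2}$ and $C=Q^{1/2}V$, with fixed orthogonal $U,V$ chosen so that the formula is valid for $(P,Q)$ in an open set $\Omega_1\times\Omega_2$. Substitute $A=B^{-\tp}RC^{-\tp}$, with $R$ running through a basis of $\cS_k$. The formula then gives $N(P,Q)^{-1}$, and hence $1/\Delta$, as a polynomial in functions of $Q$ and functions $\varphi_t(P,v_t(Q))$, $t=1,\dots,\tau$. Let $\gamma$ be the degree of this polynomial for $1/\Delta$. We extend each $\varphi_t$ by zero to all arguments.

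The graph of $\varphi_t$ is described by sign conditions on finitely many polynomials $f_j(P,v,y)$. Fix $v$ and let $f(P,y)$ be the product of those $f_j(\,\cdot\,,v,\,\cdot\,)$ that are not identically zero. All the signs are constant near a point where $f\ne0$, and a graph has no interior. So $f(P,\varphi_t(P,v))=0$ for all $P$. The leading coefficient of $f$ in $y$ is a nonzero polynomial $c(\,\cdot\,,v)$, where $c(P,v)$ belongs to a finite list $\mathcal C$ that does not depend on $v$ or $t$. The function $c(\,\cdot\,,v)\varphi_t(\,\cdot\,,v)$ is integral over $\R[P]$.

It follows that for each $Q\in\Omega_2$ there are $c_t\in\mathcal C$ such that
\[
\Bigl(\prod_t c_t\bigl(\,\cdot\,,v_t(Q)\bigr)\Bigr)^{\gamma}\Big/\Delta(\,\cdot\,,Q)
\]
is nonzero and integral over $\R[P]$, as a function on $\Omega_1$. It is a rational function and $\R[P]$ is integrally closed, so it is a polynomial.

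Let $\mathcal V$ be the Zariski closure, in a complex projective space of polynomials in $P$, of the nonzero $c(\,\cdot\,,v)$ with $c\in\mathcal C$ and $v\in\C^w$. Then $\dim\mathcal V\le w$. Consider the set of $Q$ for which $\Delta(\,\cdot\,,Q)$ is zero or divides $(g_1\cdots g_\tau)^\gamma$ for some $g_t\in\mathcal V$. It is Zariski closed, because projections along projective varieties are closed. It contains $\Omega_2$, and so it contains every symmetric $Q$.

A polynomial has finitely many divisors up to scalars. Thus the divisors of members of $\mathcal V$ form a variety of dimension at most $w$. Its real points, normalized to have unit coefficient vectors, form a semialgebraic set $\mathcal W$ of dimension at most $w$. Put
\[
\cG_H\coloneqq\Bigl\{\frac{\nabla g(P)}{\tr\nabla g(P)}:\ g\in\mathcal W,\ P=zI-H,\ z\in\R,\ g(P)=0,\ \tr\nabla g(P)\ne0\Bigr\}.
\]
Here $z$ is a simple root of $g(zI-H)$, so each $g$ contributes finitely many elements and $\dim\cG_H\le w$.

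Now let $Q$ and $\lambda$ be as in the statement, with $\cO$ connected. By analyticity, some irreducible complex factor $g$ of $\Delta(\,\cdot\,,Q)$ vanishes on the set $\{\lambda(H)I-H:H\in\cO\}$. This set projects onto an open set modulo $\R I$, so it is Zariski dense in the hypersurface $g=0$. Since it consists of real points, $g$ is real up to a scalar, and we may take $g\in\mathcal W$.

The derivative of $g$ in the direction $I$ is $\tr\nabla g$. If it vanished on this set, it would be divisible by $g$ and hence zero. Then $g(-H)=0$ on $\cO$, which is absurd. So $\tr\nabla g(\lambda(H)I-H)\ne0$ on a nonempty open subset of $\cO$, and in particular at a rational $H$. Differentiating $g(\lambda(H)I-H)=0$ there gives $\nabla\lambda=\nabla g/\tr\nabla g\in\cG_H$.
\end{proof}

\subsection{Gram matrices}\label{sec:gram}

Suppose that an idempotent $e\in\cR$ of rank $\rho$ violates \eqref{c2}. After an equivalence, $e=\diag(I_\rho,0)$. Then $\cS$ consists of the matrices $[X'\;X'']$ with $X'$ and $X''$ in two independent structures $\cS'\subseteq\R^{a\times\rho}$ and $\cS''$. For $l\ge1$ let
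\[
\cL\coloneqq\cS'\otimes\R^{1\times l}\subseteq\R^{a\times\rho l},\qquad
\cA\coloneqq\{M:\cL M\subseteq\cL\}=e\cR e\otimes\R^{l\times l},
\]
and let $\cQ$ be the set of positive definite $\rho l\times\rho l$ matrices. Since $2\dim e\cR e\le\rho^2-1$,
\begin{equation}\label{eq:gap}
\dim\cL\le dl,\qquad \dim\cQ-\dim\cA>l^2/2.
\end{equation}
The \emph{Gram matrix} of $X_1,\dots,X_s\in\cL$ for $Q\in\cQ$ is the block matrix $(X_iQX_j^\tp)_{i,j=1}^s$.

\begin{lemma}\label{lem:gram}
If two spanning families of $\cL$ have the same Gram matrix, one for $Q$ and the other for $Q'$, then $Q=MQ'M^\tp$ for some $M\in\cA$. So a Gram matrix of a spanning family confines $Q$ to a set of dimension at most $\dim\cA$.
\end{lemma}

\begin{proof}
Stack the families into matrices $X$ and $X'$. From $XQX^\tp=X'Q'X'^\tp$ we get $X'Q'^{1/2}=XQ^{1/2}O$ with $O$ orthogonal. The matrix $M=Q^{1/2}OQ'^{-1/2}$ maps one spanning family to the other, so it lies in $\cA$, and $MQ'M^\tp=Q$.
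\end{proof}

We write $N(P,Q)$ also for the operator in \eqref{eq:normal} on $\cS'\otimes\R^{k\times l}=\R^k\otimes\cL$, the space of $k$-tuples in $\cL$, and on $\cL$ itself. If $P=\sum_{i,j=1}^aE_{ij}\otimes P^{ij}$ with $k\times k$ blocks $P^{ij}$, then
\begin{equation}\label{eq:pencil}
N(P,Q)=\bigl(I\otimes N(I,Q)\bigr)\sum_{i,j}P^{ij}\otimes T_{ij}(Q),\qquad T_{ij}(Q)\coloneqq N(I,Q)^{-1}N(E_{ij},Q).
\end{equation}
The operators $T_{ij}$ act on $\cL$, and $\sum_iT_{ii}=I$. For $Q\in\cQ$, give $\cL$ the inner product $\langle X,Y\rangle_Q=\tr(XQY^\tp)$. Then
\begin{equation}\label{eq:T}
\langle X,T_{ij}Y\rangle_Q=(XQY^\tp)_{ij},
\end{equation}
so $T_{ji}$ is the adjoint of $T_{ij}$. Hence $\cL$ is an orthogonal sum of minimal subspaces $\cL_t$ invariant under all $T_{ij}$. By \eqref{eq:T}, $XQY^\tp=0$ whenever $X$ and $Y$ lie in different summands. For symmetric $H$, let $\Phi_t(H)$ be the restriction of the self-adjoint operator $\sum H^{ij}\otimes T_{ij}$ to $\R^k\otimes\cL_t$.

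The next lemma is a Perron--Frobenius argument in the style of \cite{EH}.

\begin{lemma}\label{lem:pf}
If $\dim\cL_t\le k$, then for all $H$ in some nonempty open set, every eigenvector of $\Phi_t(H)$ for its largest eigenvalue is a $k$-tuple that spans $\cL_t$.
\end{lemma}

\begin{proof}
By compactness of the unit sphere it suffices to find one such $H$. Represent the $T_{ij}$ as matrices in an orthonormal basis of $\cL_t$, and take $H^{ij}=\diag(T_{ij},0)$. View $k$-tuples as $k\times\dim\cL_t$ matrices. Then $\Phi_t(H)$ acts on the upper square block by
\[
\Psi(Y)=\sum_{i,j}T_{ij}YT_{ij}^\tp
\]
and annihilates the other rows. Its largest eigenvalue is positive, as $\tr\Psi(I)>0$. Let $Y=U\Sigma V^\tp$ be a singular value decomposition of a corresponding eigenvector, and put $Y_1=U\Sigma U^\tp$ and $Y_2=V\Sigma V^\tp$. In the Frobenius inner product,
\[
\langle Y,\Psi Y\rangle=\sum_{i,j}\bigl\langle\Sigma^{1/2}U^\tp T_{ij}U\Sigma^{1/2},\,\Sigma^{1/2}V^\tp T_{ij}V\Sigma^{1/2}\bigr\rangle
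\le\tfrac12\langle Y_1,\Psi Y_1\rangle+\tfrac12\langle Y_2,\Psi Y_2\rangle.
\]
Since $\norm{Y_1}=\norm{Y_2}=\norm{Y}$, the positive semidefinite matrix $Y_1$ is also an eigenvector. If $Y_1x=0$, then $x^\tp\Psi(Y_1)x=0$, so $Y_1T_{ij}^\tp x=0$ for all $i,j$. Thus $\ker Y_1$ is a proper invariant subspace. By minimality it is zero, and $Y$ is invertible.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
If \eqref{c2} fails and $k\ge d$, then every formula for \eqref{eq:main} has width
\[
w>\frac{\lfloor k/d\rfloor^2}{4a^2d^2}.
\]
\end{theorem}

\begin{proof}
Take $l=\lfloor k/d\rfloor$, so that $\dim\cL\le k$. Fix $Q\in\cQ$ and a summand $\cL_t$, of dimension $d_t$. Extend $Q$ by the identity on the remaining coordinates to a matrix $\widehat Q$ of size $bk$. Then $\R^k\otimes\cL$ splits off as an invariant summand of $N(P,\widehat Q)$. By \eqref{eq:pencil}, $\det\Phi_t(P)$ divides $\Delta(P,\widehat Q)$.

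The largest eigenvalue $\lambda(H)$ of $\Phi_t(H)$ is analytic on a nonempty open subset $\cO$ of the set in Lemma~\ref{lem:pf}. Since $\Phi_t(I)=I$, it satisfies $\Delta(\lambda(H)I-H,\widehat Q)=0$. Let $X\in\R^{ak\times\rho l}$ be a unit eigenvector at $H\in\cO$. Then $\lambda(H')\ge\tr(H'XQX^\tp)$ for all $H'$, with equality at $H'=H$. Hence
\[
\nabla\lambda(H)=XQX^\tp.
\]
Up to a fixed permutation, this is the Gram matrix of the $k$-tuple $X$. By Lemmas~\ref{lem:poles} and~\ref{lem:pf}, some spanning family of $\cL_t$ therefore has its Gram matrix in one of the countably many sets $\cG_H$.

Alternatively, a basis of $\cL_t$ has its Gram matrix in $\R^{ad_t\times ad_t}$. Using the better of the two, we obtain a spanning family of $\cL_t$ whose Gram matrix lies in a semialgebraic set of dimension at most
\[
\min(w,a^2d_t^2)\le ad_t\sqrt w,
\]
taken from a countable list that does not depend on $Q$. Joining these families over $t$ gives a spanning family of $\cL$ with a block diagonal Gram matrix. This matrix lies in one of countably many semialgebraic sets of dimension at most $adl\sqrt w$.

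By Lemma~\ref{lem:gram}, $\cQ$ is thus covered by countably many semialgebraic sets of dimension at most $adl\sqrt w+\dim\cA$. Now \eqref{eq:gap} gives $adl\sqrt w>l^2/2$.
\end{proof}

\begin{corollary}[Dichotomy]\label{cor:main}
Conditions \eqref{c1}--\eqref{c4} are equivalent. The least width of a formula for \eqref{eq:main} is either at most one for all $k$, or $\Theta(k^2)$.
\end{corollary}

\begin{proof}
Section~\ref{sec:closed} gives \eqref{c1}$\Rightarrow$\eqref{c3}, and \eqref{c3}$\Rightarrow$\eqref{c4} is trivial. Theorem~\ref{thm:lower} gives \eqref{c4}$\Rightarrow$\eqref{c2}, and Theorem~\ref{thm:rec} gives \eqref{c2}$\Rightarrow$\eqref{c1}. Taking $v(C)=CC^\tp$ in \eqref{eq:normal} always gives width $O(k^2)$.
\end{proof}

\subsection{Symmetry constraints}\label{sec:symm}

Let $\mathcal T_k$ be the space of block matrices satisfying a fixed list of relations
\[
\sum_{i,j}\bigl(f_{ij}X_{ij}+g_{ij}X_{ij}^\tp\bigr)=0.
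\]
Its \emph{double} is the structure $\widehat\cS$ of all $\begin{bsmallmatrix}X&Z\\0&Y\end{bsmallmatrix}$, with $X\in\R^{a\times b}$, $Y\in\R^{b\times a}$, $Z\in\R^{a\times a}$, such that for each relation in the list
\begin{equation}\label{eq:double}
\sum_{i,j}(f_{ij}x_{ij}+g_{ij}y_{ji})=0,\qquad\sum_{i,j}(g_{ij}x_{ij}+f_{ij}y_{ji})=0.
\end{equation}

The \textsc{gsvd} solution of the symmetric problem in \cite{LL} decomposes $B$ and $C$ jointly, so width has to be measured differently here. We use inputs that are blockwise direct sums, $B_{ij}=\diag(B'_{ij},B''_{ij})$ and $C_{ij}=\diag(C'_{ij},C''_{ij})$. We let $(B',C')$ play the part of $B$ and $(B'',C'')$ that of $C$ in the definition of a formula. Standard joint decompositions can be computed summand by summand on such inputs. Any method that follows them by systems of bounded size therefore has bounded width in this sense.

\begin{corollary}\label{cor:symm}
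If $\widehat\cS$ is equivalent to a paired staircase, then Algorithm~\ref{algo} minimizes $\norm{A-BXC}$ over $\mathcal T_k$. Otherwise every formula for the minimizer over $\mathcal T_{2k}$ on direct sums has width $\Omega(k^2)$.
\end{corollary}

\begin{proof}
With the weights $\diag(B',C'^\tp)$ and $\diag(C'',B''^\tp)$, the problem for $\widehat\cS_k$ amounts to
\begin{equation}\label{eq:dbl}
\min\;\norm{A'-B'XC''}^2+\norm{A''-C'^\tp YB''^\tp}^2
\end{equation}
subject to the block form of \eqref{eq:double}. Take $B'=B''=B$, $C'=C''=C$, $A'=A$, and $A''=A^\tp$. The involution $(X,Y)\mapsto(Y^\tp,X^\tp)$ preserves both the constraints and the objective, so the minimizer has $Y=X^\tp$. This is the minimizer over $\mathcal T_k$.

Conversely, for direct sum inputs write each block of a matrix in $\mathcal T_{2k}$ as $\begin{bsmallmatrix}*&X_{ij}\\Y_{ji}^\tp&*\end{bsmallmatrix}$. The starred entries decouple, and the others solve \eqref{eq:dbl}. Block triangular factorization, as in Section~\ref{sec:closed}, reduces the general problem for $\widehat\cS_k$ to \eqref{eq:dbl} using functions of one weight at a time. Near block diagonal weights, the triangular factors may be chosen near those weights. So a formula of width $w$ for \eqref{eq:dbl} gives one for $\widehat\cS_k$, and Corollary~\ref{cor:main} applies.
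\end{proof}

\section{Reduction from multiterm equations}\label{sec:red}

We now consider algorithms that mix $B$ and $C$ in any way but use only $+,-,\times,\div$. The conclusion is in the sense of approximate, or border, complexity \cite{BCS}.

\begin{theorem}\label{thm:red}
Suppose \eqref{c2} fails and the minimizer of \eqref{eq:main} is computed by straight-line programs with $L(k)$ operations. For every $r$ there is a constant $c$ with the following property. The solution of
\begin{equation}\label{eq:multi}
X+A_1XB_1+\dots+A_rXB_r=R,
\end{equation}
as a function of the $k\times k$ matrices $A_s,B_s,R$, is an almost everywhere limit of rational functions, each computed with $L(ck)+O(k^3)$ operations over $\C$.
\end{theorem}

Keep the notation of Section~\ref{sec:gram}, with $l=2dr$. For a noncommutative polynomial $f$ in $a^2$ variables, let $\pi_Q(f)$ be its value at the operators $T_{ij}(Q)$. Let $\partial_Df$ be the derivative of $\pi_Q(f)$ in the direction $D$ at a base point $Q_0$. We complexify where needed.

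\begin{lemma}\label{lem:ext}
There are $Q_0\in\cQ$, directions $D_1,\dots,D_r$, polynomials $f_1,\dots,f_r$, and a nonzero idempotent operator $p$ on $\cL\otimes\C$ such that $\pi_{Q_0}(f_s)=0$, $\partial_{D_s}f_s=p$, and $\partial_{D_s}f_{s'}=0$ for $s\ne s'$.
\end{lemma}

\begin{proof}
The image of $\pi_Q$ is closed under adjoints and so is semisimple. If $\tr\pi_Q(f)=\tr\pi_{Q'}(f)$ for all $f$, the two representations are therefore similar. By polar decomposition they are similar through an isometry. Then \eqref{eq:T} and Lemma~\ref{lem:gram} give $Q=MQ'M^\tp$ with $M\in\cA$.

Choose $Q_0$ at which both the span of the differentials of the functions $\tr\pi_Q(f)$ and the image $\cB$ of $\pi_{Q_0}$ have maximal dimension. Each condition holds on a dense open set. Near $Q_0$, the common level sets of the traces are manifolds of dimension at most $\dim\cA$. By \eqref{eq:gap}, the space
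\[
\mathcal D_0\coloneqq\{D:\tr\partial_Df=0\text{ for all }f\}
\]
has codimension greater than $l^2/2$.

Let $\mathcal K=\ker\pi_{Q_0}$. If $f\in\mathcal K$, then $\partial_Df\in\cB$, since otherwise the image of $\pi_{Q_0+\varepsilon D}$ would have larger dimension for small $\varepsilon\neq 0$. By the Leibniz rule, $\partial_D\mathcal K$ is a two-sided ideal of $\cB$. If this ideal is zero, then $\partial_D$ descends to a derivation from $\cB$ to the operators on $\cL\otimes\C$. Derivations of a semisimple algebra over $\C$ are inner \cite{Pie}, and commutators are traceless, so in that case $D\in\mathcal D_0$.

Over $\C$, the algebra $\cB$ is a sum of at most $dl$ matrix algebras. Choose a primitive idempotent $p_\nu$ in each, and define bilinear forms by
\[
p_\nu(\partial_Df)p_\nu=\beta_\nu(D,f)\,p_\nu,\qquad f\in\mathcal K.
\]
If $\beta_\nu(D,\,\cdot\,)=0$ for all $\nu$, then $\partial_D\mathcal K=0$ and $D\in\mathcal D_0$. So the ranks of the $\beta_\nu$ sum to more than $l^2/2$, and one of them exceeds $l/(2d)=r$. For that $\nu$, choose $D_s$ and $f_s\in\mathcal K$ so that the matrix $(\beta_\nu(D_s,f_{s'}))$ is the identity. Put $p=p_\nu$, and replace $f_s$ by $uf_su$, where $\pi_{Q_0}(u)=p$.
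\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
The identity \eqref{eq:pencil} holds for complex nonsymmetric $P$ and $Q$ whenever $N(I,Q)$ is invertible. Apply it on $\cL\otimes\C^{1\times k}$ with
\[
Q_\varepsilon=Q_0\otimes I+\varepsilon\sum_sD_s\otimes B_s.
\]
Write $\widehat B_s$ for right multiplication by $B_s$. By Lemma~\ref{lem:ext}, $f_s(T(Q_\varepsilon))=\varepsilon\,p\otimes\widehat B_s+O(\varepsilon^2)$. Hence, as $\varepsilon\to0$,
\[
M_\varepsilon\coloneqq I+\frac1\varepsilon\sum_sA_s\otimes f_s\bigl(T(Q_\varepsilon)\bigr)\;\longrightarrow\;I+\sum_sA_s\otimes p\otimes\widehat B_s.
\]
The limit is a direct sum of an identity and copies of the operator in \eqref{eq:multi}. So it suffices to solve systems $M_\varepsilon Y=R'$.

We linearize as in \cite{Hig}. Introduce an unknown $Y_u=(I\otimes u(T))Y$ for each suffix $u$ of a monomial of the $f_s$, including the empty word. The system becomes the equations $Y_{t_{ij}u}-(I\otimes T_{ij})Y_u=0$, together with one equation that is linear in the $Y_u$ with coefficients affine in the $A_s/\varepsilon$. Since $\sum_iT_{ii}=I$, its operator has the form $\sum P^{ij}\otimes T_{ij}(Q_\varepsilon)$ with $P^{ij}$ of size $O(k)$. By \eqref{eq:pencil} it is a system $N(P,Q_\varepsilon)Y'=R''$. Padding $P$ and $Q_\varepsilon$ by identities makes it a direct summand of a system $N(P,Q)$ on $\cS_{k'}\otimes\C$, where $k'$ is a fixed multiple of $k$.

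To restore symmetry, work on $2\times2$ arrays with entries in $\cS_{k'}$, i.e., on $\cS_{2k'}$ up to a permutation. Fix a complex $2\times2$ array $O$ of scalar blocks with $O^\tp O=\begin{bsmallmatrix}0&I\\I&0\end{bsmallmatrix}$. Put $B=O\diag(I,P)$ and $C=\diag(I,Q)O^\tp$, so that
\[
B^\tp B=\begin{bmatrix}0&P\\P^\tp&0\end{bmatrix},\qquad CC^\tp=\begin{bmatrix}0&Q^\tp\\Q&0\end{bmatrix}.
\]
Then \eqref{eq:normal} decouples into the four systems $N(P,Q)$, $N(P,Q^\tp)$, $N(P^\tp,Q)$, $N(P^\tp,Q^\tp)$. A suitable $A$ produces any prescribed right-hand side. When all $A_s$ and $B_s$ vanish, $Q$ is positive definite, and both $P$ and the pencil in \eqref{eq:pencil} are unipotent. So $B$, $C$, and the four operators are invertible there, and hence for generic $A_s,B_s$. Forming $A,B,C$ costs $O(k^3)$ operations.

The given program computes the solution of \eqref{eq:normal} as a rational function, and so also for complex inputs. It may divide by zero on our special inputs. Adding small generic constants to them prevents this, and the output converges almost everywhere to the desired one as the constants tend to zero. Finally let $\varepsilon\to0$. A diagonal sequence converges locally in measure to the solution of \eqref{eq:multi}, and a subsequence converges almost everywhere.
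\end{proof}

\section{Testing structures}\label{sec:ex}

\subsection{Block structures}

In all of the following negative cases it is enough to take $e=I$, i.e., to check that $2\dim\cR<b^2$.

For a zero pattern \ref{it:zero}, $E_{ij}\in\cR$ exactly when the support of column $i$ is contained in that of column $j$, and these matrix units span $\cR$. Block diagonal matrices with $a$ blocks have $\dim\cR=a$, so there is a closed form if and only if $a\le2$. Block tridiagonal matrices with $a\ge3$ have $\dim\cR=a+2$, so there is none for $a\ge4$. For $a=3$, ordering the rows as $2,1,3$ and the columns as $1,3,2$ exhibits a paired staircase with one split block.

For \ref{it:rep}, circulant matrices and upper triangular Toeplitz matrices are unital algebras, so $\cR=\cS$ has dimension $a$. There is a closed form if and only if $a\le2$. For $a=2$ these structures are split and twin, respectively. For Toeplitz matrices, $I\in\cS$ gives $\cR\subseteq\cS$, and $E_{1a}M,\,E_{a1}M\in\cS$ then forces $M$ to be scalar. So block Toeplitz matrices, and the equivalent block Hankel matrices, have no closed form even with $2\times2$ blocks of size $k$.

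For \ref{it:prod}, take two consistent constraints and choose bases adapted to the row spaces of $F_1,F_2$ and to the column spaces of $G_1,G_2$. After a translation, the constraints become the pattern
\[
\begin{bmatrix}*&*&*&*\\0&*&0&*\\0&0&*&*\\0&0&0&*\end{bmatrix},
\]
which is a paired staircase. Three constraints can prescribe the diagonal blocks of a $3\times3$ block matrix. Then $\dim\cR=3$ and there is no closed form.

For \ref{it:alg}, complex matrices have a closed form. Quaternion matrices, with $\dim\cR=b=4$ and arbitrary real $B$ and $C$, have none. Similarly, $\norm{A-B_1X_1C_1-B_2X_2C_2}$ is a split problem, but $\norm{A-B_1XC_1-B_2XC_2}$ corresponds to $\cS=\R I_2$ and has no closed form.

The double of the symmetric or skew-symmetric constraint is $\begin{bsmallmatrix}x&z\\0&\pm x\end{bsmallmatrix}$, a twin pair, which accounts for the \textsc{gsvd} solution in \cite{LL}. Now require $X$ to be symmetric and also to lie in $\cS_k$. We may assume that $\cS=\cS^\tp\subseteq\R^{a\times a}$ and, after discarding zero block rows and columns, that the members of $\cS$ have no common null vector. The double is $\bigl\{\begin{bsmallmatrix}X&Z\\0&X\end{bsmallmatrix}:X\in\cS\bigr\}$. Its algebra is $\bigl\{\begin{bsmallmatrix}M&*\\0&M\end{bsmallmatrix}:M\in\cR\bigr\}$, of dimension $a^2+\dim\cR$. Condition \eqref{c2} requires this to be at least $2a^2$. Thus $\cR=\R^{a\times a}$, and $\cS=\cS^\tp$ then forces $\cS=\R^{a\times a}$. So symmetry cannot be combined with any other such constraint. In particular, there is no closed form for bisymmetric $X$, or for symmetric $X$ with a prescribed diagonal block of half the size.

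\subsection{Toeplitz, Hankel, and circulant matrices}

Lemma~\ref{lem:poles} also applies with $k=1$, to the structures that \cite{LL} treats by iteration.

\begin{corollary}
Every formula for the $n\times n$ Toeplitz or Hankel problem has width at least $(n-1)(n-2)/2$. Every formula for the $n\times n$ circulant problem has width at least $n(n-1)/2$.
\end{corollary}

\begin{proof}
Hankel and Toeplitz structures are equivalent, so consider the Toeplitz and circulant cases. Take $Q_0=\diag(q)$ with distinct positive entries, and $H_0=\diag(h)$. The pencil $N(H_0,Q_0)-\lambda N(I,Q_0)$ is diagonal in the basis of $0$--$1$ matrices supported on single diagonals, taken cyclically for circulants. Its eigenvalues are $\sum h_iq_j/\sum q_j$, with sums over the positions $(i,j)$ of a diagonal. As a linear function of $h$, the eigenvalue of the main diagonal differs from all the others. So for generic $h$ it is simple, with eigenvector $I$.

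For $(H,Q)$ near $(H_0,Q_0)$, it continues to an analytic simple eigenvalue $\lambda$ with an invertible eigenvector $X\in\cS$. Normalizing $\tr(XQX^\tp)=1$, we have $\nabla_H\lambda=XQX^\tp$. By Lemma~\ref{lem:poles}, every $Q$ near $Q_0$ has the form $X^{-1}\Gamma X^{-\tp}$ with $X\in\cS$ and $\Gamma$ in one of the sets $\cG_H$. Hence $n(n+1)/2\le w+d$, where $d=2n-1$ or $d=n$.
\end{proof}

These three problems have only $O(n)$ unknowns, so their normal equations are small enough to solve directly. The corollary says that separate decompositions of $B$ and $C$ cannot replace that step.

\section{Conclusion}

For linear block constraints, the known techniques exhaust the closed forms. A triangular factorization removes everything above the diagonal, two singular value decompositions handle each remaining piece, and a structure that does not yield to these steps has no formula of subquadratic width. This lower bound is unconditional but concerns formulas. The bound for general arithmetic algorithms is relative to multiterm matrix equations, whose complexity remains open. We have not addressed closed forms for rank deficient $B$ and $C$, or the numerical stability of Algorithm~\ref{algo}.

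\begin{thebibliography}{99}

\bibitem{Abe} H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27:384--392, 1980.

\bibitem{BS} R.~H. Bartels and G.~W. Stewart. Solution of the matrix equation $AX+XB=C$. \emph{Comm. ACM}, 15:820--826, 1972.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BFKSY} V.~M. Bondarenko, V.~Futorny, T.~Klimchuk, V.~V. Sergeichuk, and K.~Yusenko. Systems of subspaces of a unitary space. \emph{Linear Algebra Appl.}, 438, 2013. arXiv:1208.5414.

\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{Chu} K.-w.~E. Chu. Singular value and generalized singular value decompositions and the solution of linear matrix equations. \emph{Linear Algebra Appl.}, 88/89:83--98, 1987.

\bibitem{EH} D.~E. Evans and R.~H{\o}egh-Krohn. Spectral properties of positive maps on $C^*$-algebras. \emph{J. London Math. Soc. (2)}, 17:345--355, 1978.

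\bibitem{FT} S.~Friedland and A.~Torokhti. Generalized rank-constrained matrix approximations. \emph{SIAM J. Matrix Anal. Appl.}, 29:656--659, 2007.

\bibitem{HKV} J.~W. Helton, I.~Klep, and J.~Vol\v{c}i\v{c}. Geometry of free loci and factorization of noncommutative polynomials. \emph{Adv. Math.}, 331:589--626, 2018.

\bibitem{Hig} G.~Higman. The units of group-rings. \emph{Proc. London Math. Soc. (2)}, 46:231--248, 1940.

\bibitem{LL} Z.~Li and L.-H. Lim. Generalized matrix nearness problems. \emph{SIAM J. Matrix Anal. Appl.}, 44:1709--1730, 2023. arXiv:2209.14954.

\bibitem{LiaoLei} A.-P. Liao and Y.~Lei. Least-squares solution with the minimum-norm for the matrix equation $(AXB,GXH)=(C,D)$. \emph{Comput. Math. Appl.}, 50:539--549, 2005.

\bibitem{Mal} O.~A. Malik, Y.~Xu, N.~Cheng, S.~Becker, A.~Doostan, and A.~Narayan. Fast algorithms for least square problems with Kronecker lower subsets. arXiv:2209.05662, 2022.

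\bibitem{NP} V.~Noferini and F.~Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

\bibitem{Pie} R.~S. Pierce. \emph{Associative Algebras}. Springer, 1982.

\bibitem{Sim} V.~Simoncini. Computational methods for linear matrix equations. \emph{SIAM Rev.}, 58:377--441, 2016.

\bibitem{WLL} R.~T. Wang, C.-K. Li, and L.-H. Lim. Generalized matrix nearness problems II. arXiv:2605.30181, 2026.

\bibitem{XWZ} G.~Xu, M.~Wei, and D.~Zheng. On solutions of matrix equation $AXB+CYD=F$. \emph{Linear Algebra Appl.}, 279:93--109, 1998.

\end{thebibliography}

\end{document}
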